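# Minimax rates for nonparametric factor analysis with shared latent locations

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear factor models are attractive because a few latent variables should be learnable from a modest sample. The NIFTY model of Xu, Winter, Herring and Dunson gains its flexibility by letting many factors be monotone functions of one uniform latent location. However, the statistical price of this sharing has been unknown. We determine it. With $N$ observations in dimension $P$, at most $H$ factors per location and latent curves of bounded length, the minimax squared Hellinger risk for $P\le N\le HP^6$ is $(P/N)\min\{H,(N/P)^{1/6}\}$, up to logarithms. For unrestricted sharing the rate is $(P/N)^{5/6}$ until $N=P^7$. It then passes through infinitely many phase transitions, with exponents $7/8,9/10,\ldots$, toward $N^{-1}\exp\{(1+o(1))\sqrt{\log N\log P}\}$. We also find the dependence on curve length and the corresponding rates for general Lipschitz decoders. A free-knot spline prior attains the rate adaptively for $N\le HP^6$.

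## 1 Introduction

Factor analysis explains the dependence among many measurements by a few unobserved variables. In its general form, observations $x_1,\ldots,x_N\in\mathbb R^P$ are modeled as

$$x_i=G(z_i)+\varepsilon_i,\qquad \varepsilon_i\sim N_P(0,\Sigma),\tag{1}$$

where $z_i$ is low-dimensional and $\Sigma$ is diagonal. In the Gaussian linear case, each factor adds about $P$ parameters, and hence about $P/N$ to the squared Hellinger error of the fitted density. In a variational autoencoder the decoder $G$ is nonparametric, and no such count is available.

Building on Kundu and Dunson (2014), Xu et al. (2023) proposed an intermediate model called NIFTY. The data are linear in the factors, and each factor is a monotone function of a uniform *latent location*. Their main new device is that several factors may share a location, which then traces an unknown curve in $\mathbb R^P$. They motivate the model by its performance when the sample is small relative to the dimension, and they prove posterior consistency for fixed $P$, without a rate.

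This construction has two notions of dimension, which raises a question. *Is the required sample size governed by the number of locations or by the number of factors?* One might hope that a location costs $P$ times a power of $\log N$ parameters, however many factors it carries. One might instead fear that every factor must be paid for. Neither is correct in general.

Three lines of work give partial information.

The first bounds the entropy of the densities (1) by that of the decoders (Chae et al., 2023; see also Kwon and Chae, 2023). For a Lipschitz decoder with $d$ inputs and fixed $P$, this gives squared Hellinger error $N^{-2/(2+d)}$ up to logarithms, or $N^{-2/3}$ for a curve.

The second treats (1) as an unrestricted Gaussian mixture. For known noise and bounded signals this gives $C_P(\log N)^{P+1}/N$ (Saha and Guntuboyina, 2020), which is uninformative once $P$ exceeds $\log N$. Recent developments include Jia et al. (2023), Han et al. (2026) and Wang and Li (2026).

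The third is closest to our setting and allows $P$ to grow. Doss et al. (2023) prove that mixtures of a fixed number of Gaussians with bounded centers have minimax rate $P/N$, and Ashtiani et al. (2020) allow many components. Approximation by random finite mixtures leads to bounds of order $(P/N)^{1/2}$ (Li and Barron, 1999). To our knowledge, the optimal rate for a mixing distribution on an unknown curve in growing dimension has not been found.

We answer the question by establishing (i) the minimax rate for NIFTY jointly in $N$, $P$ and the number of factors per location, (ii) the corresponding rate for general Lipschitz decoders, (iii) the dependence on the length of the curves, and (iv) adaptive posterior contraction under a spline prior.

The upper bound expands the Gaussian kernel so that derivatives of higher order are taken on coarser nets of the curve. The expansion is a multivariate form of Abel–Goncharov interpolation (Davis, 1963), and raising the order with the cell size is familiar from fast summation (Sauter, 2000). We handle the remainder by Maurey's sampling argument (Pisier, 1981), which Makovoz (1996) and Siegel and Xu (2024) combined with local approximation for known dictionaries. The lower bound uses a curve that tours a tree. It draws on the moment-tensor comparisons of Bandeira et al. (2020) and Doss et al. (2023), and on the passage from global to local entropy in Yang and Barron (1999).

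Section 2 defines the model classes, and Section 3 describes the spline approximation and prior. Section 4 states the rates. Section 5 discusses their limits. Proofs are in Appendix A, and the standard results they use are stated in Appendix B.

## 2 The Model Classes

### 2.1 Linear factor model with shared latent locations

Grouping factors by location, the NIFTY model is

$$x_i=\sum_{k=1}^K\Lambda^kg^k(u_{ik})+\varepsilon_i,\qquad u_{ik}\overset{\text{iid}}{\sim}\mathrm U(0,1),\qquad \varepsilon_i\sim N_P(0,\Sigma).\tag{2}$$

Here $\Sigma=\operatorname{diag}(\sigma_1^2,\ldots,\sigma_P^2)$, the loading matrix $\Lambda^k$ is $P\times H_k$, and the $H_k$ coordinates of $g^k$ are non-decreasing functions $[0,1]\to\mathbb R$. We call $\gamma_k=\Lambda^kg^k$ the $k$th *latent curve*. Its *length* is its total variation in the Euclidean norm, jumps included.

**Assumption 1** (Bounded curves and variances). For a fixed $B\ge2$, each $\gamma_k$ has length at most $B$ and $\|\gamma_k(0)\|\le B$, and $1/B\le\sigma_j\le B$ for all $j$.

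Let $\mathcal F(P,H)$ be the set of densities (2) that satisfy Assumption 1 and have $H_k\le H$ for all $k$. Thus $H$ bounds the number of factors *per location*.

**Definition 1** (Minimax risk). With $\mathsf h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$, the minimax risk of a class $\mathcal F$ is

$$\mathcal R_N(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}E_f\,\mathsf h^2(\hat f,f),$$

where $\hat f$ ranges over all estimators based on $N$ independent observations.

The infimum includes procedures that compute anchor features from the sample, as Xu et al. do. The risk is the same for a class and its Hellinger closure. It is therefore unchanged if we require piecewise linear mappings or, when $KH\le P$, loadings of full column rank.

**Example 1** (Independent components). When $H=1$, every latent curve is straight, and (2) is a noisy independent component model.

**Example 2** (A curve through orthogonal points). Let $K=1$, and let the signal be uniform on $e_1/M,\ldots,e_M/M$ for unknown orthonormal vectors $e_1,\ldots,e_M$. This uses $M$ factors and a curve of length less than $2$. The signal covariance has $M-1$ eigenvalues equal to $M^{-3}$.

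### 2.2 General Lipschitz decoders

Fix an integer $d\ge1$. Let $\mathcal G_d(P,H)$ be the set of densities of

$$\sum_{k=1}^KG_k(z_k)+\varepsilon,$$

where the $z_k$ are independent with arbitrary laws on $[0,1]^d$, and $\varepsilon$ is as before. Each $G_k$ is $B$-Lipschitz, satisfies $\|G_k(0)\|\le B$, and takes values in a linear subspace of dimension at most $H$. The case $K=1$, $H=P$ is model (1) with an unrestricted Lipschitz decoder and a learned latent distribution. The case $d=1$ is essentially NIFTY.

**Lemma 1.** $\mathcal F(P,H)\subset\mathcal G_1(P,H)\subset\mathcal F(P,H+1)$.

Throughout, $c$ and $C$ denote positive constants that depend only on $K$, $B$ and $d$, and on any parameter shown as a subscript.

## 3 Spline approximation and prior

Cutting a curve into $M$ arcs and collapsing each to a point moves the signal by $O(M^{-1})$. The density can be approximated much more accurately, whatever the dimension.

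**Proposition 1.** *Let $f\in\mathcal F(P,H)$ and let $M\ge1$ be an integer. The latent curves can be replaced by step functions with at most $CM$ steps so that $f$ changes by at most $CM^{-5/2}$ in Hellinger distance. The values of the $k$th step function have norm at most $C$ and lie in the column space of $\Lambda^k$.*

This motivates the following prior $\Pi$ on model (2). All draws are independent given the dimensions.

**Step 1:** For each $k$, draw positive integers $(H_k,L_k)$ with probability proportional to $N^{-H_k(P+L_k)}$.

**Step 2:** Split $[0,1]$ into $L_k$ pieces at $L_k-1$ uniform knots.

**Step 3:** Take each coordinate of $g^k$ to be continuous and linear on these pieces, with a standard normal value at $0$ and a standard half-normal increment over each piece.

**Step 4:** Draw the loadings from $N(0,1)$ and the $\sigma_j$ from $\mathrm U(1/B,B)$.

Unlike the prior of Xu et al., this one has free knots and places no Wasserstein penalty on the latent locations.

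## 4 Theoretical Properties

### 4.1 The minimax rate

For $2\le H\le P\le N$, define

$$\rho_1(N,H)=\frac HN\min_{r=1,2,\ldots}\big(NH^{r^2-r-1}\big)^{1/(2r+4)},\qquad R_1=\min\Big\{\Big(\frac PN\Big)^{5/6},\ \frac{PH}N+\rho_1(N,H)\Big\}.$$

**Theorem 1** (Minimax rate for NIFTY).

*(a) Fix $A\ge1$. For all $2\le H\le P\le N\le P^A$,*

$$c_A(\log N)^{-C_A}R_1\le\mathcal R_N\{\mathcal F(P,H)\}\le C(\log N)^{5/2}R_1.$$

*The upper bound also holds without the restriction $N\le P^A$.*

*(b) If $N\to\infty$ with $\log\log N=o(\log P)$ and $\log P=o(\log N)$, then*

$$\mathcal R_N\{\mathcal F(P,P)\}=\frac1N\exp\Big\{(1+o(1))\sqrt{\log N\,\log P}\Big\}.$$

*The lower bounds hold even when $K=1$ and $\Sigma=I$ is known.*

If $N\le HP^6$, then $\rho_1\le(H/N)^{5/6}\le PH/N$. The rate is then

$$\frac PN\min\Big\{H,\ \Big(\frac NP\Big)^{1/6}\Big\}.\tag{3}$$

So each of the first $(N/P)^{1/6}$ factors on a location costs as much as a linear factor, and further factors do not increase the rate.

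For $H=P$, the rate changes form at each of the sample sizes $N=P^{r^2+5r+1}$:

| Sample size | Risk, up to logarithms |
|---|---|
| $P\le N\le P^7$ | $P^{5/6}N^{-5/6}$ |
| $P^7\le N\le P^{15}$ | $P^{9/8}N^{-7/8}$ |
| $P^{15}\le N\le P^{25}$ | $P^{3/2}N^{-9/10}$ |
| $P^{25}\le N\le P^{37}$ | $P^{23/12}N^{-11/12}$ |

In the $r$th regime, the lower bound comes from the moment tensor of order $r+1$. By part (b), no bound of the form $CP^a(\log N)^b/N$ holds for all $N$ and $P$, even with a single latent location.

**Example 1** (Continued). For bounded $H$ and $P\le N\le P^A$, the rate is $P/N$ up to logarithms. Nonparametric marginal distributions alone cost almost nothing.

**Example 2** (Continued). Informally, estimating one eigenvector costs $P/N$, while ignoring it costs its squared eigenvalue $M^{-6}$. The two balance at $M=(N/P)^{1/6}$, which suggests (3).

### 4.2 Comparison with general decoders

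Put $s_d=(d+4)/(2d+4)$ and

$$m_r(N,H)=\big\{(N/H)^dH^{r(r-1)}\big\}^{1/(2d+2r+2)},\qquad \rho_d(N,H)=\frac HN\min_{r\ge1}m_r(N,H),$$

$$R_d=\min\big\{(P/N)^{s_d},\ PH/N+\rho_d(N,H)\big\}.$$

These agree with the earlier definitions when $d=1$.

**Theorem 2** (Minimax rate for Lipschitz decoders). *Under the conditions of Theorem 1(a),*

$$c_A(\log N)^{-C_A}R_d\le\mathcal R_N\{\mathcal G_d(P,H)\}\le C(\log N)^{d/2+2}R_d.$$

*Under the conditions of Theorem 1(b),*

$$\mathcal R_N\{\mathcal G_d(P,P)\}=\frac1N\exp\Big\{(1+o(1))\sqrt{d\log N\,\log P}\Big\}.$$

This quantifies the benefit of the additive structure in (2). For $P\le N\le P^3$ and $H=P$, NIFTY with five locations has rate $(P/N)^{5/6}$. A general Lipschitz decoder with five inputs has rate $(P/N)^{9/14}$.

### 4.3 Long latent curves

Strong factors correspond to curves that are long relative to the noise. Let $\mathcal F_\ell(P,H)$ be defined like $\mathcal F(P,H)$, except that the lengths are at most $\ell$. The value of $\ell$ may grow with $N$.

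**Theorem 3** (Dependence on length). *As $N\to\infty$, uniformly over $\ell\ge1$ and $4\le H\le P\le N/\ell$,*

$$\mathcal R_N\{\mathcal F_\ell(P,H)\}=N^{o(1)}\min\Big\{\Big(\frac{\ell P}N\Big)^{5/6},\ \frac{PH}N+\rho_1(N/\ell,H)\Big\}.$$

### 4.4 Posterior contraction

**Theorem 4** (Adaptive posterior contraction). *For $2\le H\le P\le N$, put*

$$\epsilon_N^2=\min\big\{(P/N)^{5/6},\ PH/N+(H/N)^{5/6}\big\}\log^2N.$$

*The prior of Section 3, which does not depend on $H$, satisfies*

$$\sup_{f_0\in\mathcal F(P,H)}E_{f_0}\,\Pi\{\mathsf h(f,f_0)>C\epsilon_N\mid x_1,\ldots,x_N\}\le\frac C{\log^2N}.$$

By (3), this rate is minimax up to logarithms whenever $N\le HP^6$.

## 5 Discussion

The cost of sharing a latent location grows linearly in the number of factors and then saturates. The saturation level increases with the sample size through an infinite sequence of power laws. As a function of $N$ and $P$, neither the generator-entropy rate nor the nearly parametric rate for mixtures describes this behavior.

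Several questions remain. Our logarithmic factors are not sharp, and $K$ is held fixed. For $N>HP^6$, the optimal estimator we construct uses tests over a finite net, and we have not shown that a spline posterior matches it. We make no claim about computation time. The lower bound for general decoders uses the freedom to choose the latent distribution.

Finally, our loss concerns the density of the observations, which is the relevant target for generating new data. Recovering the latent distribution is a different problem, in which a large ambient dimension can help; see Chakraborty and Dunson (2026).

## Appendix A: Proofs

### Preliminaries

We use that $\mathsf h^2$ is jointly convex, is at most the $L^1$ distance, and does not increase under convolution or any other Markov kernel. Also, $\mathsf h\{N(a,I),N(b,I)\}\le\|a-b\|/2$.

**A Hilbert norm.** Let $\phi$ be the standard normal density in the relevant dimension, and write $f_\mu=\phi*\mu$. Define

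$$\Psi(\theta)=\phi(\cdot-\theta)/\phi\in L^2(\phi),\qquad \Psi(\mu)=\int\Psi\,d\mu=f_\mu/\phi.$$

The Hermite expansion identifies $\Psi(\theta)$ isometrically with the sequence $(\theta^{\otimes j}/\sqrt{j!})_{j\ge0}$. Hence

$$\|\mu-\nu\|_\Psi^2:=\|\Psi(\mu)-\Psi(\nu)\|^2=\sum_{j\ge1}\frac1{j!}\Big\|\int\theta^{\otimes j}\,d(\mu-\nu)\Big\|^2.\tag{4}$$

For $\|\theta\|\le2$ and unit vectors $a_1,\ldots,a_j$, termwise differentiation gives

$$\|\nabla^j\Psi(\theta)[a_1,\ldots,a_j]\|^2\le j!\sum_{l\ge0}\binom{l+j}j\frac{4^l}{l!}\le e^8(2j)^j.\tag{5}$$

If $\mu$ has mean zero and is supported in the unit ball, Jensen's inequality gives $f_\mu\ge e^{-1/2}\phi$. Since $\mathsf h^2(f_\mu,f_\nu)\le\int(f_\mu-f_\nu)^2/f_\mu$, we then have

$$\mathsf h(f_\mu,f_\nu)\le2\|\mu-\nu\|_\Psi.\tag{6}$$

**Patches.** A *patch* is a probability measure with mean zero whose support can be partitioned, for every real $n\ge1$, into at most $n$ Borel sets of diameter at most $n^{-1/d}$. In particular, a patch is supported in the unit ball.

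Take a density in $\mathcal G_d(P,H)$ and multiply the observations by $\Sigma^{-1/2}$, which preserves Hellinger distances. The maps become $B^2$-Lipschitz. Split $[0,1]^d$ into $J=\lceil2B^2\sqrt d\rceil^d$ equal cubes. Splitting one of these further into $\lfloor n^{1/d}\rfloor^d$ cubes gives images of diameter at most $n^{-1/d}$. The transformed density is therefore

$$\phi*\mu_1*\cdots*\mu_K,\qquad \mu_k=\sum_{j=1}^Jp_{kj}\,\mu_{kj}(\cdot-c_{kj}),\tag{7}$$

where the $\mu_{kj}$ are patches and $\|c_{kj}\|\le C$. For each $k$, all the patches and centers lie in one subspace of dimension $H$. If every $f_{\mu_{kj}}$ changes by at most $\epsilon$ in Hellinger distance, then (7) changes by at most $K\epsilon$.

**The rate function.** The definition of $m_r=m_r(N,H)$ is equivalent to

$$m_r^{-1-2(r+1)/d}H^{r(r-1)/d}=m_rH/N.\tag{8}$$

Also, $m_1(N,P)P/N=(P/N)^{s_d}$.

**Lemma 2.** *Let $N\ge H\ge2$ be real and $t=\log N/\log H$. Let $r_*$ be the least integer $r\ge1$ with $t\le1+r(r+2d+3)/d$. Then $r_*$ minimizes $m_r$. The minimum $m_*$ satisfies*

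$$H^{r_*-1}\le m_*\le H^{r_*}.$$

*Moreover, $(r_*-1)^2\le dt$ and $r_*=\sqrt{dt}+O(1)$.*

*Proof.* Put $a_r=\log m_r/\log H$. Then $a_1\ge0$ and

$$(d+r+2)a_{r+1}=(d+r+1)a_r+r,$$

so $a_{r+1}$ lies between $a_r$ and $r$. The sequence thus decreases until the first $r$ with $a_r\le r$, is non-decreasing afterwards, and satisfies $a_r\ge r-1$ at that index. The inequality $a_r\le r$ is equivalent to $t\le1+r(r+2d+3)/d$. The last assertions follow from the definition of $r_*$. ∎

In particular, $r_*\le1+\sqrt{2d\log N}$.

### Proof of Lemma 1

Given a latent curve $\gamma$, let $w(u)$ be its length on $[0,u]$. The assignment $w(u)/B\mapsto\gamma(u)$ is well defined and $B$-Lipschitz. It extends to $[0,1]$ by continuity, linear interpolation across gaps, and a constant at the end. This proves the first inclusion.

Conversely, compose $G_k$ with the quantile function of $z_k$, taken to be $0$ at $0$. The resulting curve $\gamma$ has length at most $B$. Write $\gamma=\sum_h\theta_he_h$ in an orthonormal basis of its span. Then

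$$\gamma(u)=\sum_h\{\theta_h(u)+w(u)\}e_h+w(u)\Big(-\sum_he_h\Big).\tag{9}$$

The functions $\theta_h+w$ and $w$ are non-decreasing, and there are at most $H+1$ of them. ∎

### Proof of Proposition 1

By (7) with $d=1$, it suffices to approximate a patch $\mu$ by a measure with $O(M)$ atoms in its span.

Partition the support into at most $M$ sets of diameter at most $1/M$. Split the restriction of $\mu$ to a set of mass $p$ into $\lceil pM\rceil$ equal measures. This gives $\mu=\sum_ip_i\mu_i$, with at most $2M$ terms and $p_i\le1/M$.

Let $c_i$ be the mean of $\mu_i$. Draw $c_i+a_i$ independently from $\mu_i$, so that $Ea_i=0$ and $\|a_i\|\le1/M$. Let $\nu$ put mass $p_i/2$ at each of the points $c_i\pm a_i$. In the Taylor expansions at $c_i$, the linear terms vanish for both measures. By (5),

$$\Psi(\nu)-\Psi(\mu)=\frac12\sum_ip_i\Big\{\nabla^2\Psi(c_i)[a_i,a_i]-E\nabla^2\Psi(c_i)[a_i,a_i]\Big\}+O(M^{-3}).$$

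The summands are independent and centered. The expected squared norm of their sum is therefore at most $CM^{-4}\sum_ip_i^2\le CM^{-5}$. Some realization has $\|\mu-\nu\|_\Psi\le CM^{-5/2}$, and (6) completes the proof. ∎

### Proof of Theorems 1 and 2

We prove that, for all $2\le H\le P\le N$,

$$\mathcal R_N\{\mathcal G_d(P,H)\}\le C(\log N)^{d/2+2}R_d,\tag{10}$$

$$\mathcal R_N\{\mathcal G_d(P,H-1)\}\ge c\max\Big\{\frac{\min\{(P/N)^{s_d},PH/N\}}{\log^4N},\ \frac{\rho_d(N,H)}{(\log N)^{3r_*+2}}\Big\}.\tag{11}$$

The class $\mathcal G_d(P,1)$ contains $N(\theta,I_P)$ for all $\|\theta\|\le1$. The usual normal-mean bound thus gives

$$\mathcal R_N\{\mathcal G_d(P,1)\}\ge cP/N.\tag{12}$$

Since also $\mathsf h^2\le2$, we may assume that $N$ exceeds any given constant.

#### Entropy of patches

**Lemma 3.** *Let $r\ge1$ and $q\ge2$ be integers, and let $M\ge q^{r-1}$. For an absolute constant $C_1\ge1$, put*

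$$\epsilon^2=(C_1r)^{r+1}M^{-1-2(r+1)/d}q^{r(r-1)/d}.$$

*The densities $f_\mu$, with $\mu$ a patch in $\mathbb R^q$, contain a Hellinger $\epsilon$-net of log-cardinality at most $Cr^2Mq\log(2M)$.*

*Proof.* Set $\delta_0=M^{-1/d}$ and $\delta_j=(q^{j-1}/M)^{1/d}$ for $1\le j\le r$. Then $\delta_0=\delta_1\le\cdots\le\delta_r\le1$. Put

$$\eta=\prod_{j=0}^r\delta_j=M^{-(r+1)/d}q^{r(r-1)/(2d)},\qquad \zeta=\eta/\sqrt M\le\delta_0.$$

Fix a $\zeta$-net $\mathcal Z$ of the unit ball, contained in the ball, with $|\mathcal Z|\le(3/\zeta)^q$.

Given a patch $\mu$, round it to a measure $\mu'$ on $\mathcal Z$. By (5), $\|\mu-\mu'\|_\Psi\le C\zeta$. For each $j$, the definition of a patch gives a set $Z_j\subset\mathcal Z$ with $|Z_j|\le\delta_j^{-d}$ such that every atom of $\mu'$ is within $3\delta_j$ of $Z_j$.

Let $V$ be spanned by the partial derivatives of $\Psi$ of order exactly $j$ at the points of $Z_j$, for $j=0,\ldots,r$. Then

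$$\dim V\le M+\sum_{j=1}^r\frac M{q^{j-1}}\,q^j=M+rMq.$$

We claim that every atom $\theta$ of $\mu'$ satisfies

$$\operatorname{dist}\{\Psi(\theta),V\}\le\kappa\eta,\qquad \kappa=e^46^{r+1}(2r+2)^{(r+1)/2}.\tag{13}$$

Choose $z_j\in Z_j$ within $3\delta_j$ of $\theta$. Let $T_1,\ldots,T_{r+1}$ be independent $\mathrm U(0,1)$ variables, and define

$$\xi_0=\theta,\qquad a_j=\xi_j-z_j,\qquad \xi_{j+1}=z_j+T_{j+1}a_j.$$

The vectors $a_0,\ldots,a_j$ depend only on $T_1,\ldots,T_j$. The fundamental theorem of calculus gives

$$\nabla^j\Psi(\xi_j)[a_0,\ldots,a_{j-1}]=\nabla^j\Psi(z_j)[a_0,\ldots,a_{j-1}]+E\big\{\nabla^{j+1}\Psi(\xi_{j+1})[a_0,\ldots,a_j]\,\big|\,T_1,\ldots,T_j\big\}.$$

Taking expectations and telescoping,

$$\Psi(\theta)=\sum_{j=0}^rE\,\nabla^j\Psi(z_j)[a_0,\ldots,a_{j-1}]+E\,\nabla^{r+1}\Psi(\xi_{r+1})[a_0,\ldots,a_r].$$

The sum belongs to $V$. Each $\xi_j$ lies in the convex hull of $\theta,z_0,\ldots,z_{j-1}$, so it lies in the unit ball, and $\|a_j\|\le6\delta_j$. Applying (5) to the last term proves (13).

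Now draw $n=\lceil M\rceil$ independent points $\theta_i$ from $\mu'$. By (13), the component of $\Psi(\mu')-n^{-1}\sum_i\Psi(\theta_i)$ orthogonal to $V$ has expected squared norm at most $\kappa^2\eta^2/n\le\kappa^2\zeta^2$. For some choice of the points, $\Psi(\mu)$ is therefore within $C\kappa\zeta$ of

$$W=V+\operatorname{span}\{\Psi(\theta_1),\ldots,\Psi(\theta_n)\}.$$

This space has dimension at most $(r+3)Mq$. It is determined by the lists $Z_0,\ldots,Z_r$ and $(\theta_i)$. After padding to fixed lengths, these contain at most $(r+3)M$ points of $\mathcal Z$. As $\mu$ varies, at most $(3/\zeta)^{(r+3)Mq}$ spaces $W$ arise.

The projection of $\Psi(\mu)$ on $W$ has norm at most $\sqrt e<2$. The ball of radius $2$ in $W$ has a $\zeta$-net with at most $(5/\zeta)^{\dim W}$ points. All the $\Psi(\mu)$ are thus covered by $(5/\zeta)^{2(r+3)Mq}$ balls of radius $C\kappa\zeta$. Choose one patch from each ball that contains one, and apply (6). Since $\log(5/\zeta)\le Cr\log(2M)$, the lemma follows. ∎

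#### Upper bound

Round the $\sigma_j$ to a grid of mesh $N^{-3}$, and use the representation (7) for the rounded covariance. Round the weights and centers in the same way. This changes the density by at most $CN^{-1/2}$ and contributes $CP\log N$ to the log-cardinality of a net. It remains to cover the patches, which we do in two ways.

First, apply Lemma 3 with $q=P$, $r=1$ and $M=m_1(N,P)$. By (8), the squared radius is at most $CMP/N$, and the log-cardinality is at most $CJMP\log N$. By (B1), the risk is at most $C(P/N)^{s_d}\log N$.

Second, write the patches and centers of $\mu_k$ as images of patches and centers in $\mathbb R^H$ under one linear isometry $\mathbb R^H\to\mathbb R^P$. The isometries have an $N^{-3}$-net in operator norm of log-cardinality at most $CPH\log N$. Apply Lemma 3 with $q=H$, $r=r_*$ and $M=(C_1r)^dm_*$, which is allowed by Lemma 2. By (8), the squared radius for each patch is at most $\rho_d(N,H)$. The total log-cardinality is at most

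$$C\big(PH+Jr^{d+2}m_*H\big)\log N.$$

Since $r\le C\sqrt{\log N}$, (B1) bounds the risk by $C(PH/N+\rho_d)(\log N)^{d/2+2}$. The smaller of the two bounds gives (10).

#### From packings to risk

Put $D=\lceil2\log_2N\rceil\ge16$ and $a=D^{-1/2}$.

**Lemma 4.** *If $\mu$ and $\nu$ are supported in the ball of radius $a$ about the origin, then*

$$\|\mu-\nu\|_\Psi\le6\,\mathsf h(f_\mu,f_\nu)+N^{-2},\qquad \mathrm{KL}(f_\mu,f_\nu)^{1/2}\le3\big(\|\mu-\nu\|_\Psi+N^{-2}\big).$$

*Proof.* For a polynomial $T$ of degree at most $j$, the Hermite expansion gives $\|\theta\cdot\nabla T\|\le\|\theta\|\sqrt j\,\|T\|$ in $L^2(\phi)$. Taylor's formula then gives

$$\|T(\cdot+\theta)\|\le e^{\|\theta\|\sqrt j}\,\|T\|.\tag{14}$$

Expand $F=(f_\mu-f_\nu)/\phi$ into Hermite components $F_j$. They satisfy $\|F_j\|\le2a^j$. Let $T=\sum_{j\le D}F_j$. By Cauchy–Schwarz and (14),

$$\|T\|^2=\int T(f_\mu-f_\nu)\le\mathsf h(f_\mu,f_\nu)\Big\{2\int T^2(f_\mu+f_\nu)\Big\}^{1/2}\le2e\,\mathsf h(f_\mu,f_\nu)\|T\|.$$

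Also $\|F-T\|\le2^{-D}\le N^{-2}$. This proves the first inequality.

Let $b$ be the mean of $\nu$. Jensen's inequality gives $f_\nu(x)\ge\phi(x)e^{b\cdot x-a^2/2}$. Hence

$$\mathrm{KL}(f_\mu,f_\nu)\le\int\frac{(f_\mu-f_\nu)^2}{f_\nu}\le e^{a^2}\|F(\cdot-b)\|^2.$$

By (14) and $a\le1/4$,

$$\|F(\cdot-b)\|\le e\|T\|+2\sum_{j>D}(ae^a)^j\le e\|F\|+2N^{-2}.$$

The second inequality follows. ∎

**Lemma 5.** *Let $\mathcal M$ be a finite set of at least two probability measures on that ball, with pairwise $\Psi$-distances at least $\epsilon\ge1/N$. Suppose $\mathcal F$ contains $f_{(1-t)\mu+t\nu}$ for all $\mu,\nu\in\mathcal M$ and $t\in[0,1]$. Then*

$$\mathcal R_N(\mathcal F)\ge c\min\Big\{\epsilon^2,\ \frac{\log|\mathcal M|}{N\log N}\Big\}.$$

*Proof.* Let $\mathcal M_0=\mathcal M$, and let $\mathcal M_{i+1}$ be a maximal $2^{i+1}\epsilon$-separated subset of $\mathcal M_i$. The diameter of $\mathcal M$ is less than $4$, so $\mathcal M_I$ is a single point for some $I\le C\log N$. For some $i$, therefore, $|\mathcal M_i|/|\mathcal M_{i+1}|\ge|\mathcal M|^{1/I}$.

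Put $\eta=2^i\epsilon$. Every point of $\mathcal M_i$ is within $2\eta$ of $\mathcal M_{i+1}$. So there are $n\ge\max\{2,|\mathcal M|^{1/I}\}$ measures $\mu_1,\ldots,\mu_n$ in $\mathcal M$ with pairwise distances in $[\eta,4\eta]$. Define

$$\tau^2=\min\{\epsilon^2,\ 10^{-4}(\log n)/N\},\qquad \nu_j=(1-\tau/\eta)\mu_1+(\tau/\eta)\mu_j.$$

The pairwise distances of the $\nu_j$ lie in $[\tau,4\tau]$, and $\tau\ge2N^{-2}$. For $j\ne j'$, Lemma 4 gives

$$\mathsf h(f_{\nu_j},f_{\nu_{j'}})\ge\tau/12,\qquad \mathrm{KL}(f_{\nu_j},f_{\nu_{j'}})\le200\tau^2.\tag{15}$$

Now apply (B2). ∎

#### A packing indexed by a tree

**Lemma 6.** *Let $1\le r\le1+\sqrt{2d\log N}$ and $Q\ge1$ be integers, and let $b_1,\ldots,b_r$ be $d$th powers of positive integers. Put*

$$M_j=b_1\cdots b_j,\qquad M=M_r,\qquad \Delta=\frac1M\Big(M\prod_{j=1}^rM_j\Big)^{-2/d}.$$

*Suppose that $\Delta\ge1/N$, that $\sum_jb_j+Q\le P$, and that $\min\{2M,\sum_jb_j+Q\}\le H-1$. Then*

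$$\mathcal R_N\{\mathcal G_d(P,H-1)\}\ge c(\log N)^{-2r-2}\min\{\Delta,\ MQ/N\}.$$

*Proof.* Write $b_j=\beta_j^d$. Index the $M$ leaves of a tree by $s=(s_1,\ldots,s_r)$, where $s_j\in\{0,\ldots,\beta_j-1\}^d$. Let $e_{s_j}$ be the corresponding standard basis vector of $\mathbb R^{b_j}$. Put $\alpha=1/\log N$ and $\delta_j=\alpha M_j^{-1/d}$.

For an array $v=(v_s)$ with $v_s\in\{\pm Q^{-1/2}\}^Q$, let $\mu_v$ be uniform on the points

$$\theta_s(v)=(\delta_1e_{s_1},\ldots,\delta_re_{s_r},\ \delta_rv_s)\in\mathbb R^{b_1}\times\cdots\times\mathbb R^{b_r}\times\mathbb R^Q\subset\mathbb R^P.$$

For large $N$, their norms are at most $\alpha\sqrt{r+1}\le a$.

*Separation.* Consider the moment tensor of $\mu_v$ of order $r+1$. Take the entry that uses coordinate $s_j$ of block $j$ for each $j$, and coordinate $i$ of the last block. It equals $M^{-1}\delta_r(\prod_j\delta_j)v_{s,i}$, and it occurs $(r+1)!$ times by symmetry. By (4),

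$$\|\mu_v-\mu_{v'}\|_\Psi^2\ge M^{-2}\Big(\delta_r\prod_j\delta_j\Big)^2\sum_s\|v_s-v'_s\|^2.$$

By (B3), there are at least $\max\{2,2^{MQ/4}\}$ arrays that differ pairwise in at least $MQ/8$ entries. For these the last sum is at least $M/2$. The squared distances are then at least $\epsilon^2=\alpha^{2r+2}\Delta/2$. Since $\alpha^{2r+2}=N^{-o(1)}$, we have $\epsilon\ge1/N$.

*Membership in the model.* Fix $v,v'$. Put $\lambda=1+1/r$, $w_0=1$ and $w_j=\lambda^{-j}M_j^{-1/d}$. For $\iota\in\{0,1\}$, define

$$z(s,\iota)=\sum_{j=1}^rw_js_j+\frac{\iota w_r}2(1,\ldots,1)\in\mathbb R^d.$$

Since $\beta_jw_j=w_{j-1}/\lambda$, downward induction shows that the terms after level $j$, including the final one, sum to a point of $[0,w_j/\lambda]^d$. In particular, $z(s,\iota)\in[0,1]^d$.

For two distinct pairs $(s,\iota)$, let $j$ be the first level at which their leaves differ, with $j=r$ if the leaves agree. The corresponding points are at distance at least

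$$w_j(1-1/\lambda)\ge\frac{M_j^{-1/d}}{e(r+1)}.$$

Map $z(s,0)$ to $\theta_s(v)$ and $z(s,1)$ to $\theta_s(v')$. The two images differ by at most $2\sqrt{r+1}\,\delta_j$. The Lipschitz constant of this map is thus at most $2e(r+1)^{3/2}\alpha$, which is at most $1$ for large $N$.

By (B4), the map extends to a $1$-Lipschitz map on $[0,1]^d$ with values in the convex hull of the images. These span a space of dimension at most $\min\{2M,\sum_jb_j+Q\}$. A suitable law on the points $z(s,\iota)$ gives any mixture of $\mu_v$ and $\mu_{v'}$. Take $\Sigma=I$, set the other $K-1$ maps to zero, and apply Lemma 5. ∎

#### Lower bound

For $y\ge1$, let $\langle y\rangle$ be the largest $d$th power not exceeding $y$. Then $\langle y\rangle\ge2^{-d}y$.

Consider the first term of (11). The case $H=2$ follows from (12). For $H\ge3$, apply Lemma 6 with

$$r=1,\qquad b_1=\big\langle\min\{(H-1)/2,\ m_1(N,P)\}\big\rangle,\qquad Q=\lceil P/2\rceil.$$

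By (8), $\Delta=b_1^{-1-4/d}\ge(P/N)^{s_d}\ge1/N$. Also $b_1Q/N\ge c\min\{PH/N,(P/N)^{s_d}\}$. This gives the first term.

For the second term, put $r=r_*$. If $H<4r$, Lemma 2 gives $\rho_d\le H^{r+1}/N\le(\log N)^rP/N$, so (12) suffices. Otherwise take

$$b_1=\Big\langle\max\Big\{1,\frac{m_*}{4rH^{r-1}}\Big\}\Big\rangle,\qquad b_2=\cdots=b_r=\Big\langle\frac H{4r}\Big\rangle,\qquad Q=\lfloor H/2\rfloor.\tag{16}$$

By Lemma 2, $\sum_jb_j+Q\le3H/4\le H-1$, and

$$M_j\le m_*H^{j-r},\qquad M\ge m_*(2^{d+2}r)^{-r}\ge m_*(\log N)^{-r}.$$

The first inequality and (8) give $\Delta\ge\rho_d\ge1/N$. The second gives $MQ/N\ge c(\log N)^{-r}\rho_d$. Lemma 6 completes the proof of (11).

#### Conclusion

By Lemma 1, the bounds (10) and (11) with $d=1$ apply to $\mathcal F(P,H)$. For every $d$ they apply to $\mathcal G_d(P,H)$. Note that

$$\rho_d\le R_d\le\min\{(P/N)^{s_d},PH/N\}+\rho_d.$$

Suppose $N\le P^A$. If $r_*\le4dA$, the logarithmic exponent in (11) is bounded in terms of $A$. If $r_*>4dA$, Lemma 2 gives

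$$m_*\le H^{r_*}\le N^{dr_*/(r_*-1)^2}\le N^{4d/r_*}\le P.$$

Then $\rho_d\le PH/N$, and the first term of (11) is at least $cR_d/\log^4N$. This proves the first assertion of each theorem.

Under the conditions of Theorem 1(b), with $H=P$, Lemma 2 gives

$$\log(NR_d)=\sqrt{d\log N\log P}+O(\log P).$$

The logarithms of the remaining factors in (10) and (11) are $O(r_*\log\log N)$. Both error terms are $o(\sqrt{\log N\log P})$. ∎

### Proof of Theorem 3

Write $N'=N/\ell$, and define $r_*$ and $m_*$ from $(N',H)$.

**Upper bound.** The representation (7) now has $J=O(\ell)$ and $\|c_{kj}\|\le CN$. Use the two nets from the previous proof, with $N'$ in place of $N$ in the choice of $M$. Their squared radii are at most $C(P/N')^{5/6}$ and $C\rho_1(N',H)$. Their log-cardinalities are at most

$$C\ell\,m_1(N',P)P\log N\qquad\text{and}\qquad C(PH+\ell r_*^3m_*H)\log N.$$

Now apply (B1).

**Lower bound.** We place $J$ copies of the construction in Lemma 6 along one additional coordinate, where $1\le J\le J_0=\max\{1,\lfloor\ell/(4\log N)\rfloor\}$.

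In the proof of Lemma 5, take instead $\tau^2=\min\{\epsilon^2,10^{-4}J(\log n)/N\}$. The resulting measures $\nu_1,\ldots,\nu_n$ still satisfy (15). For $\omega\in\{1,\ldots,n\}^J$, define

$$f_\omega(x,y)=\frac1J\sum_{j=1}^Jf_{\nu_{\omega_j}}(x)\,\phi\{y-(j-1)\log N\}.$$

Each copy lies on a curve of length at most $1$ inside a unit ball. Joining the copies gives length at most $J+(J-1)(\log N+2)\le\ell$. By (9), $f_\omega$ belongs to $\mathcal F_\ell(P,H)$ provided that

$$\sum_jb_j+Q\le P-1,\qquad \min\Big\{2MJ,\ \sum_jb_j+Q\Big\}\le H-2.\tag{17}$$

Restrict $\omega$ to the code in (B3). Convexity bounds the pairwise KL divergences by $200\tau^2$.

The index $j$ of the copy can be recovered from $y$ with error probability at most $N^{-10}$. If $j$ were observed together with $x$, the squared Hellinger distance would be the average over the copies, which is at least $(\tau/12)^2/8$. Data processing and the triangle inequality thus give $\mathsf h(f_\omega,f_{\omega'})\ge\tau/40$. By (B2), whenever (17) holds and $\Delta\ge1/N$,

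$$\mathcal R_N\{\mathcal F_\ell(P,H)\}\ge c(\log N)^{-2r-2}\min\{\Delta,\ JMQ/N\}.\tag{18}$$

We apply (18) in two ways. First take

$$r=1,\qquad J=\min\{J_0,\lfloor H/4\rfloor\},\qquad b_1=\big\lfloor\min\{H/(4J),m_1(N',P)\}\big\rfloor,\qquad Q=\lfloor P/2\rfloor.$$

Then (17) holds, $\Delta\ge(P/N')^{5/6}$, and $Jb_1\ge c\min\{H,\ell\,m_1(N',P)/\log N\}$. The risk is at least $c(\log N)^{-5}\min\{(P/N')^{5/6},PH/N\}$.

Next take $J=J_0$. If $H\ge8r_*$, use (16) with $r=r_*$. Then (17) holds, and the risk is at least $c(\log N)^{-3r_*-3}\rho_1(N',H)$. If $H<8r_*$, use $r=b_1=Q=1$. The risk is then at least $c/(N'\log^5N)$, while $\rho_1(N',H)\le(8r_*)^{r_*+1}/N'$.

Since $r_*=O(\sqrt{\log N})$, every factor lost is $N^{o(1)}$, uniformly in the parameters. ∎

### Proof of Theorem 4

We may assume that $N$ is large. Given the dimensions, put $S=\sum_kH_k(P+L_k)$. Collect the knots, initial values, increments, loadings and $\sigma_j$ in a vector $\vartheta$, which has at most $3S$ entries. We allow coincident knots, so that step functions are also represented.

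Each latent mapping is its initial value plus a sum of increments times ramp functions. Moving the knots by at most $\zeta$ changes each ramp by at most $\zeta$ in $L^1[0,1]$. Suppose that $S\le N^2$ and that all entries of $\vartheta,\vartheta'$ are at most $N^2$ in absolute value. Coupling the two signals through the same latent locations gives

$$\mathsf h^2(f_\vartheta,f_{\vartheta'})\le\|f_\vartheta-f_{\vartheta'}\|_1\le N^C\|\vartheta-\vartheta'\|_\infty.\tag{19}$$

**Prior mass.** Apply Proposition 1 to $f_0$, and represent the step functions by (9). This gives a parameter $\vartheta^*$ with

$$S^*\le C\min(H,M)(P+M),\qquad \|\vartheta^*\|_2^2\le CS^*.$$

Choose $M=\lceil C_2(N/P)^{1/6}\rceil$ or $M=\lceil C_2(N/H)^{1/6}\rceil$, according to which term defines $\epsilon_N$, where $C_2$ is a large constant. In either case,

$$M^{-5}+S^*/N\le C\epsilon_N^2/\log^2N.$$

Consider the parameters within $N^{-C_3}$ of $\vartheta^*$ in the sup norm. The prior probability of this set, including that of the dimensions, is at least $\exp(-CS^*\log N)$. For the knots this uses that sorting is $1$-Lipschitz in the sup norm.

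If $C_3$ is large, every parameter in this set has $\mathsf h(f_0,f_\vartheta)\le CM^{-5/2}\le1/3$ by (19). Its signal is bounded by $C$, because the vertices of its polygonal curves have moved by at most $1$. By joint convexity,

$$\int\frac{f_0^2}{f_\vartheta}\le\sup_{\|b\|,\|b'\|\le C}\int\frac{\phi_{\Sigma_0}(x-b)^2}{\phi_\Sigma(x-b')}\,dx\le(1+CN^{-C_3})^Pe^C\le C,$$

where $\phi_\Sigma$ is the $N(0,\Sigma)$ density. By (B5), the prior-mass condition of (B6) holds with $\epsilon=C_4\epsilon_N$ for a large constant $C_4$.

**Sieve.** Keep the parameters whose entries are at most $N^2$ in absolute value and for which

$$S\le S_0:=12N\epsilon^2/\log N.$$

Note that $S_0\le N^2$. The normalizing constant in Step 1 is at least $N^{-(P+1)}$, and the sum of $N^{-S/2}$ over all dimensions is at most $1$. The prior mass outside the sieve is therefore at most

$$N^{K(P+1)}N^{-S_0/2}+6N^2e^{-N^4/2}\le e^{-5N\epsilon^2},$$

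where we used $P\log^2N\le N\epsilon^2\le CN\log^2N$.

By (19), the sieve has an $\epsilon$-net of log-cardinality at most $CS_0\log N\le CN\epsilon^2$. The theorem follows from (B6). ∎

## Appendix B: Standard results

**(B1) Estimation over a net** (Birgé, 1983). If $\mathcal F$ has a Hellinger $\epsilon$-net of log-cardinality $E$, then $\mathcal R_N(\mathcal F)\le C\{\epsilon^2+(E+1)/N\}$ for an absolute constant $C$.

**(B2) Testing bound** (Tsybakov, 2009, Chapter 2). Suppose $\mathcal F$ contains $n\ge2$ densities with pairwise Hellinger distances at least $\epsilon$ and pairwise KL divergences at most $(\log n)/(10N)$. Then $\mathcal R_N(\mathcal F)\ge\epsilon^2/16$. This follows from Fano's inequality for $n\ge3$ and from Pinsker's inequality for $n=2$.

**(B3) Gilbert–Varshamov bound.** For $n\ge2$ and $J\ge1$, there are at least $\max\{2,n^{J/4}\}$ words in $\{1,\ldots,n\}^J$ that differ pairwise in at least $J/8$ places. Indeed, a Hamming ball of radius $J/8$ has at most $2^{0.55J}n^{J/8}\le n^{3J/4}$ points.

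**(B4) Lipschitz extension** (Kirszbraun, 1934). A $1$-Lipschitz map from a subset of one Euclidean space to another has a $1$-Lipschitz extension to the whole space. After composing with a projection, its values lie in the closed convex hull of the original values.

**(B5) Likelihood-ratio moments** (Wong and Shen, 1995, Theorem 5). If $\mathsf h(f_0,f)\le\delta\le1/3$ and $\int f_0^2/f\le b$, then both $\mathrm{KL}(f_0,f)$ and $\int f_0\log^2(f_0/f)$ are at most $C_b\,\delta^2\log^2(1/\delta)$.

**(B6) Posterior contraction** (the finite-sample form of the argument in Ghosal et al., 2000, Theorem 2.1). Let $N\epsilon^2\ge1$. Suppose $\Pi$ gives mass at least $e^{-N\epsilon^2}$ to

$$\Big\{f:\ \mathrm{KL}(f_0,f)\le\epsilon^2,\ \int f_0\log^2(f_0/f)\le\epsilon^2\Big\}.$$

Suppose also that it gives mass at least $1-e^{-5N\epsilon^2}$ to a set with a Hellinger $\epsilon$-net of log-cardinality at most $bN\epsilon^2$. Then

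$$E_{f_0}\,\Pi\{\mathsf h(f,f_0)>C_b\,\epsilon\mid x_1,\ldots,x_N\}\le\frac{C_b}{N\epsilon^2}.$$
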